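# Nearly Optimal Dimension-Free Sample Complexity for $g$-Pseudomonotone Mixed Variational Inequalities with a Known Mapping and a Random Convex Term

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study mixed variational inequalities whose mapping $F$ is known, $L$-Lipschitz and $g$-pseudomonotone. The convex term $g$ contains the expectation of a nonsmooth random convex function whose Lipschitz modulus has second moment at most $\sigma^2$. Suppose that a solution lies within distance $D$ of the initial point. We prove that, in every dimension, $\sigma^2\epsilon^{-2}(LD/\epsilon)^{o(1)}$ scenarios, up to a logarithmic factor, suffice to find a point with natural residual at most $\epsilon$ with high probability. Order $\sigma^2\epsilon^{-2}$ is necessary already for scalar monotone problems. The key fact is that a sampled problem, which need not be $g$-pseudomonotone, has only a dimension-free number of well-separated sharp approximate solutions. The result is statistical: our algorithm searches grids whose size is exponential in the dimension. We also consider stochastic approximation methods that make a dimension-independent number of oracle calls at bounded points and use each scenario a bounded number of times. In high dimension, they need order $\sigma^2L^2D^2\epsilon^{-4}$ scenarios, up to logarithmic factors.

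**Key words:** *stochastic mixed variational inequality, $g$-pseudomonotone, sample average approximation, stochastic approximation, sample complexity*

**Mathematics Subject Classification:** *65K15, 90C33, 90C15*

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$, and let $g$ be a proper lower semicontinuous convex function on $\mathbb R^n$. For $x\in\operatorname{dom}g$ and $y\in\mathbb R^n$, write
$$\Phi(x,y):=\langle F(x),y-x\rangle+g(y)-g(x).$$
The mixed variational inequality asks for $x\in\operatorname{dom}g$ such that
$$\Phi(x,y)\ge0,\quad\forall y\in\operatorname{dom}g.\tag{1.1}$$
We consider the stochastic problem in which
$$g(x)=g_0(x)+\mathbb E[G(x,\xi)].\tag{1.2}$$
Here $g_0$ is known and may encode constraints, each $G(\cdot,\xi)$ is convex and possibly nonsmooth, and the law of the scenario $\xi$ is unknown. Expected recourse costs in two-stage games have this form. So does additive noise in $F$, which corresponds to a linear $G$. Our question is how many independent scenarios are needed to solve (1.1) to residual $\epsilon$ when $F$ is not monotone and $n$ is large.

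The first standard approach is stochastic approximation (SA). For a random mapping and a known constraint set, Iusem et al. [17, 18] and Boţ et al. [7] treated pseudomonotone problems with about $\epsilon^{-4}$ samples. He and Long [16] extended this line to mixed problems with a $g$-pseudomonotone mapping. Their bound is $O(n\epsilon^{-4})$ up to logarithms, and they describe it as optimal. For later work on nonmonotone problems, see [2, 28]. The analysis in [16] uses $g$-pseudomonotonicity only through the Minty inequality $\Phi(y,x^*)\le0$ at a solution $x^*$.

Under monotonicity the exponent is 2. This was shown by recursive regularization for convex minimization [3, 13, 15], and then for monotone equations and variational inequalities [1, 11, 19]. These arguments need the regularized operator to be strongly monotone. Adding a multiple of the identity to a pseudomonotone operator does not even preserve pseudomonotonicity.

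The second approach is sample average approximation (SAA). Its usual guarantees rest on uniform convergence and grow with $n$ [24]. Even for $F=0$, an SAA solution can be far from optimal unless the sample size grows linearly in $n$ [14, 23]. In the convex case, regularization removes this dependence. In our case there is a further obstacle, because the sampled problem need not be $g$-pseudomonotone.

**Contributions.** Let $F$ be $L$-Lipschitz and $g$-pseudomonotone, and let the Lipschitz modulus of $G(\cdot,\xi)$ have second moment at most $\sigma^2$. Suppose that a solution lies within distance $D$ of the initial point. Put $\kappa:=LD/\epsilon$, and let $\epsilon$ be small relative to $\sigma$ and $LD$.

(a) If $F$, $L$, $D$ and $\sigma$ are known, then
$$\frac{\sigma^2}{\epsilon^2}\,\exp\!\big(O(\sqrt{\ln\kappa}\,\ln\ln\kappa)\big)\,\ln\frac{2\sigma}{\beta\epsilon}$$
scenarios give residual $\epsilon$ with probability $1-\beta$, in every dimension (Theorem 4.1). Order $\sigma^2/\epsilon^2$ is necessary (Theorem 4.2). Hence the optimal exponent is 2, as it is for convex programs. We know of no earlier dimension-free bound with exponent below 4 for this class.

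(b) The reason is a property of $g$-pseudomonotonicity that goes beyond the Minty inequality. The sampling error in $g$ is a scalar function, and it must take well-separated values at well-separated sharp solutions of the sampled problem. There are therefore few such solutions, however badly the sample is overfitted (Lemma 3.3).

(c) SA methods with a dimension-independent number of calls, bounded query points and bounded reuse of scenarios need $\Omega(\sigma^2\kappa^2/(\epsilon^2\ln^2\kappa))$ scenarios in high dimension (Theorem 5.2). This holds even if $F$ is evaluated exactly, and it is tight up to the logarithm (Proposition 5.1).

Result (a) has two limits. It bounds scenarios and not running time. It also requires $F$ to be known or uniformly approximable. This covers random affine mappings with a Frobenius variance bound (Corollary 4.3), but not the general Lipschitz noise in $F$ allowed in [16].

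Section 2 collects assumptions and elementary facts. Section 3 presents and analyses the algorithm. Section 4 derives the sample complexity, Section 5 treats SA methods, and Section 6 concludes.

## 2 Preliminaries

We write $\mathbb B[a,R]$ for a closed Euclidean ball, $\Pi_C$ for the projection onto $C$, and $\iota_C$ for the indicator function of $C$. Put $\bar G:=\mathbb E[G(\cdot,\xi)]$.

**Assumption 2.1 (A0).** The mapping $F$ is $L$-Lipschitz on $\mathbb R^n$, and $g_0$ is proper, convex and lower semicontinuous. Each $G(\cdot,\xi)$ is convex and $M(\xi)$-Lipschitz on $\mathbb R^n$, each $G(x,\cdot)$ is integrable, and $\mathbb E[M(\xi)^2]\le\sigma^2$.

**Assumption 2.2 (A1).** The initial point $x^0$ lies in $\operatorname{dom}g$, and (1.1) has a solution $x^*$ with $\|x^0-x^*\|\le D$.

**Assumption 2.3 (A2).** The mapping $F$ is $g$-pseudomonotone: for $x,y\in\operatorname{dom}g$, $\Phi(x,y)\ge0$ implies $\Phi(y,x)\le0$.

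A *batch* is an i.i.d. sample $\xi_1,\dots,\xi_N$. For a batch we set
$$\widehat G:=\frac1N\sum_jG(\cdot,\xi_j),\qquad\hat g:=g_0+\widehat G,\qquad\widehat M:=\frac1N\sum_jM(\xi_j),\qquad\Delta:=\bar G-\widehat G.$$
The function $\Delta$ is $(\sigma+\widehat M)$-Lipschitz. By Chebyshev's inequality, $\mathbb P(\widehat M>2\sigma)\le1/N$.

Accuracy is measured by the scaled natural residual
$$H(x):=L\,\big\|x-\operatorname{prox}_{g/L}(x-F(x)/L)\big\|.$$
We use the following standard facts [5, 16]. Proximal mappings are nonexpansive. The equality $y=\operatorname{prox}_{\lambda g}(v)$ holds if and only if $(v-y)/\lambda\in\partial g(y)$. The ratio $\|x-\operatorname{prox}_{\lambda g}(x-\lambda F(x))\|/\lambda$ is nonincreasing in $\lambda$. Finally, the subdifferential sum rule holds when all summands but one are continuous at a common point of their domains.

**Lemma 2.1.** *Assume (A0). Then $H$ is $3L$-Lipschitz, and $H(y)\le\operatorname{dist}(0,F(y)+\partial g(y))$. Moreover, for every $x$ there is $y$ with $\|x-y\|=H(x)/L$ and $\operatorname{dist}(0,F(y)+\partial g(y))\le2H(x)$.*

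*Proof.* The first claim follows from nonexpansiveness. If $s\in F(y)+\partial g(y)$, then $y=\operatorname{prox}_{g/L}(y-F(y)/L+s/L)$, so $H(y)\le\|s\|$. For the last claim, take $y=\operatorname{prox}_{g/L}(x-F(x)/L)$. Then $L(x-y)+F(y)-F(x)\in F(y)+\partial g(y)$. □

**Lemma 2.2.** *Assume (A0). Fix a proper convex function $\varphi$, a point $y$ and a vector $s\in\partial(\varphi+\bar G)(y)$. For a batch of size $N$, there is a random vector $\hat s\in\partial(\varphi+\widehat G)(y)$ with $\mathbb E\|\hat s-s\|^2\le\sigma^2/N$. Consequently, for fixed $v$ and $\lambda>0$,*
$$\mathbb E\|\operatorname{prox}_{\lambda\hat g}(v)-\operatorname{prox}_{\lambda g}(v)\|^2\le\lambda^2\sigma^2/N.\tag{2.1}$$

*Proof.* Write $s=s_1+s_2$ with $s_1\in\partial\varphi(y)$ and $s_2\in\partial\bar G(y)$. Every subgradient of a finite expectation of convex functions is the expectation of a measurable selection of subgradients [24, Chapter 7]. Thus $s_2=\mathbb E[\zeta(\xi)]$ with $\zeta(\xi)\in\partial G(y,\xi)$, and $\|\zeta(\xi)\|\le M(\xi)$. Take $\hat s:=s_1+N^{-1}\sum_j\zeta(\xi_j)$.

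For (2.1), apply this with $\varphi=g_0$, $y=\operatorname{prox}_{\lambda g}(v)$ and $s=(v-y)/\lambda$. Then $y=\operatorname{prox}_{\lambda\hat g}(v+\lambda(\hat s-s))$, and nonexpansiveness gives the bound. □

A *region* is a nonempty closed convex set $C$ in which $C\cap\operatorname{dom}g$ is dense. For $e\ge0$, an *$e$-solution on $C$* is a point $y\in C\cap\operatorname{dom}g$ such that
$$\Phi(y,p)\ge-e\|p-y\|,\quad\forall p\in C.$$

**Lemma 2.3.** *Assume (A0). Let $C$ be a region, $a\in C$ and $R>0$. Then $C':=C\cap\mathbb B[a,R]$ is a region, and there is a $0$-solution on $C'$.*

*Proof.* By convexity, the points of $C$ in the open ball are dense in $C'$. Each of them is a limit of points of $C\cap\operatorname{dom}g$ in the open ball. Hence $C'$ is a region. By Brouwer's theorem, $x\mapsto\operatorname{prox}_{g+\iota_{C'}}(x-F(x))$ has a fixed point in $C'$, and this point is a $0$-solution. □

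## 3 Algorithm and Analysis

### 3.1 Algorithm

Let $0<\epsilon\le\min\{\sigma,LD\}$, $\beta\in(0,1)$ and $\kappa=LD/\epsilon$. Define
$$\ell:=\big\lceil\sqrt{\log_2(16\kappa)}\,\big\rceil,\quad J:=\ell+2,\quad m:=64J^2,\quad\delta:=\frac1{32J},\quad A:=1+\frac{40}\delta,$$
$$R_i:=2^{-i\ell}D,\quad e_i:=\frac{\epsilon}{8A^{i}}\quad(0\le i\le\ell),\qquad K:=\ell m^J,\qquad P:=\Big\lfloor1+\frac{6\sigma}{\delta e_\ell}\Big\rfloor.$$
The algorithm needs only an approximation of $F$. When $F$ is known, take $\widetilde F=F$.

**Assumption 3.1 (A3).** A deterministic mapping $\widetilde F$ is available with $\|\widetilde F(x)-F(x)\|\le e_\ell$ on $\mathbb B[x^0,4D]$.

We first describe a deterministic search that is driven by replies to queries. A reply is either a vector of norm at most 1 or the word *accept*.

**Procedure 1** ($\mathrm{Probe}_j(c)$, for a region $C$, a radius $R$ and a point $c\in C$).

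If $j=0$, query the point $c$ and return the reply. If $j\ge1$, put $r:=2^{j-1}R$ and $x_1:=c$. For $t=1,\dots,m$, compute
$$u_t:=\mathrm{Probe}_{j-1}(x_t),\qquad x_{t+1}:=\Pi_{C\cap\mathbb B[c,r]}\Big(x_t-\frac r{\sqrt m}\,u_t\Big).$$
Return $m^{-1}\sum_tu_t$. The reply *accept* interrupts the whole recursion.

**Procedure 2** (localization).

Set $C_0:=\operatorname{cl}\operatorname{dom}g$ and $c_0:=x^0$. In stage $i=1,\dots,\ell$, run $\mathrm{Probe}_J(c_{i-1})$ with $C=C_{i-1}$ and $R=R_i$. When a queried point $a$ is accepted, end the stage with
$$c_i:=a,\qquad C_i:=C_{i-1}\cap\mathbb B[a,R_i].$$
If the probe finishes without an acceptance, the run fails. A run that completes all stages outputs $c_\ell$.

We identify a query at $a$ in stage $i$ with the tuple $(C,a,R,e)=(C_{i-1},a,R_i,e_i)$, and write $C':=C\cap\mathbb B[a,R]$. For each such tuple put
$$\omega:=\frac{e\delta R}{\|\widetilde F(a)\|+3LR+3\sigma}\le\frac{\delta R}3.$$
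Fix, independently of the scenarios, a finite ordered *grid* $V\subset C'\cap\operatorname{dom}g$ such that
$$\forall y\in C'\cap\operatorname{dom}g\quad\exists v\in V:\qquad\|v-y\|\le\omega,\quad g_0(v)\le g_0(y).\tag{3.1}$$
To obtain $V$, cover $C'$ by finitely many compact subsets of diameter at most $\omega$, and minimize $g_0$ on each one that meets $\operatorname{dom}g$.

**Procedure 3** (the list of a query, for a given batch).

Put $\widehat\Phi(v,p):=\langle\widetilde F(v),p-v\rangle+\hat g(p)-\hat g(v)$. Call $v\in V$ *sharp* if
$$\widehat\Phi(v,p)\ge2e\|p-v\|\quad\text{for all }p\in V\text{ with }\|p-v\|\ge\delta R.\tag{3.2}$$
Choose greedily a maximal set $S$ of sharp points with pairwise distances at least $\delta R$. If $|S|\le P$, the list is $\{(a-v)/R:v\in S\}$. Otherwise it is empty.

**Algorithm 1** (localized SAA with validation).

**Initialization:** Set
$$T:=\lceil\log_2(2/\beta)\rceil,\quad N_0:=\Big\lceil\frac{4K\sigma^2}{e_\ell^2}\Big\rceil,\quad N_1:=\Big\lceil\frac{256\sigma^2}{\epsilon^2}\Big\rceil,\quad b:=\Big\lceil8\ln\frac{2T(P+1)^K}\beta\Big\rceil.$$

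**Step 1.** Repeat the following $T$ times. Draw $K$ new batches of size $N_0$. Follow every run of Procedure 2 in which the reply to the $k$-th query is either *accept* or a member of the list of that query for the $k$-th batch. Keep all outputs as candidates.

**Step 2.** Draw $b$ new batches of size $N_1$. For each candidate $x$, compute a median over these batches of
$$\widehat H(x):=L\,\|x-\operatorname{prox}_{\hat g/L}(x-\widetilde F(x)/L)\|.$$

**Step 3.** Return a candidate $\hat x$ with the smallest median, or $x^0$ if there is no candidate.

**Remark 3.1.** Several ingredients have earlier counterparts. Shrinking neighbourhoods play the role of recursive regularization [3, 15]. Each level of Procedure 1 is online gradient descent [29], and the nesting resembles the reductions for swap regret in [12, 22]. Producing a list and then validating it is familiar from list-decodable learning [10]. The use of medians goes back to [21].

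**Proposition 3.2.** *Every run makes at most $K$ queries, and there are at most $T(P+1)^K$ candidates. All queried points, grid points and candidates lie in $\mathbb B[x^0,4D]$.*

*Proof.* By induction, $\mathrm{Probe}_j(c)$ makes at most $m^j$ queries, all in $C\cap\mathbb B[c,(2^j-1)R]$. Each query has at most $P+1$ permitted replies, which gives the count. Since $2^JR_1=4D$, the queries and grids of stage 1 lie in $\mathbb B[x^0,4D]$. So does $C_1$, which contains all later points. □

The grids are finite and fixed in advance, so only finitely many runs are possible. In particular, all selections made below are measurable.

### 3.2 The lists are short and contain a correct reply

The next lemma is the reason why the dimension does not appear.

**Lemma 3.3** (few sharp points). *Assume (A0), (A2) and (A3). For every batch, any two sharp points $v,v'$ with $\|v-v'\|\ge\delta R$ satisfy*
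$$|\Delta(v)-\Delta(v')|\ge e\|v-v'\|.\tag{3.3}$$
*In particular, $|S|\le P$ whenever $\widehat M\le2\sigma$.*

*Proof.* We have
$$\Phi(v,v')=\widehat\Phi(v,v')+\langle F(v)-\widetilde F(v),v'-v\rangle+\Delta(v')-\Delta(v).$$
By (3.2), (A3) and $e_\ell\le e$, it follows that
$$\Phi(v,v')\ge e\|v-v'\|+\Delta(v')-\Delta(v).$$
The same holds with $v$ and $v'$ exchanged. If (3.3) failed, both $\Phi(v,v')$ and $\Phi(v',v)$ would be positive, contrary to (A2).

If $\widehat M\le2\sigma$, the values of $\Delta$ on $C'$ lie in an interval of length $6\sigma R$. By (3.3), its values on $S$ are at least $e\delta R$ apart. Hence $|S|\le1+6\sigma/(e\delta)$. □

A *witness* for the query $(C,a,R,e)$ is an $e$-solution on $C'$ that is not an $Ae$-solution on $C$. If there is no witness, then passing from $C$ to $C'$ loses only a factor $A$ in accuracy. If there is one, we show that the list contains a useful direction.

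A *cut* for $C$ is a pair $(y,w)$ with $y\in C\cap\operatorname{dom}g$ such that, for some $\phi>0$,
$$\Phi(y,p)\ge\phi\langle w,p-y\rangle,\quad\forall p\in C.$$
A vector reply $u$ to the query is *correct* if some cut $(y,w)$ for $C$ satisfies
$$\|y-a\|\le R,\qquad\langle w,a-y\rangle\ge\tfrac34R,\qquad\|u-w\|\le2\delta.\tag{3.4}$$
Witnesses and cuts refer to the true problem. They are used only in the analysis.

**Lemma 3.4.** *Assume (A0), (A2) and (A3), and fix a query that has a witness. For a batch of size $N_0$, its list contains a correct reply with probability at least $1-1/(2K)$.*

*Proof.* Fix a witness $y$. It minimizes the convex function
$$\Phi(y,\cdot)+\iota_C+e\|\cdot-y\|+\iota_{\mathbb B[a,R]}.$$
The open ball meets $C\cap\operatorname{dom}g$, so the sum rule applies. It gives $s\in\partial(\Phi(y,\cdot)+\iota_C)(y)$ and a normal vector $\nu$ to the ball at $y$ with $\|s+\nu\|\le e$.

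Since $y$ is not an $Ae$-solution on $C$, we have $\|s\|>Ae$. Therefore $\phi:=\|\nu\|>40e/\delta$. It follows that $\|y-a\|=R$ and $\nu=-\phi u_*$, where $u_*:=(a-y)/R$. With $w:=s/\phi$, the pair $(y,w)$ is a cut, and
$$\|w-u_*\|\le\delta/40,\qquad\langle w,a-y\rangle\ge(1-\delta/40)R.\tag{3.5}$$

Apply Lemma 2.2 with $\varphi=\langle F(y),\cdot\rangle+g_0+\iota_C$. The event
$$\|\hat s-s\|\le e,\qquad\widehat M\le2\sigma$$
fails with probability at most $\sigma^2/(N_0e^2)+1/N_0\le1/(2K)$. We work on this event.

Write $\Phi^\circ(x,p):=\langle F(x),p-x\rangle+\hat g(p)-\hat g(x)$. For $p\in C'$, the inequality $\|p-a\|\le R$ is equivalent to $\langle u_*,p-y\rangle\ge\|p-y\|^2/(2R)$. Since $\|\hat s-\phi u_*\|\le2e$, we obtain
$$\Phi^\circ(y,p)\ge\langle\hat s,p-y\rangle\ge e\|p-y\|\Big(\frac{20\|p-y\|}{\delta R}-2\Big).\tag{3.6}$$

Choose $v\in V$ as in (3.1). We claim that $v$ is sharp. Let $p\in V$ with $\|p-v\|\ge\delta R$. Then $\|p-y\|\ge\|p-v\|/2\ge\delta R/2$, so (3.6) gives $\Phi^\circ(y,p)\ge4e\|p-v\|$. Moreover, $\|F(y)\|\le\|\widetilde F(a)\|+\sigma+LR$, and hence
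$$\begin{aligned}\Phi^\circ(v,p)-\Phi^\circ(y,p)&=\langle F(v)-F(y),p-v\rangle+\langle F(y),y-v\rangle+\hat g(y)-\hat g(v)\\&\ge-\omega\,(2LR+\|F(y)\|+2\sigma)\ \ge\ -e\delta R.\end{aligned}$$
Thus $\Phi^\circ(v,p)\ge3e\|p-v\|$, and (A3) gives (3.2).

By Lemma 3.3 the list is not discarded. By maximality, some $v'\in S$ satisfies $\|v'-v\|<\delta R$. For the listed vector $u=(a-v')/R$ we get
$$\|u-w\|\le\delta+\delta/3+\delta/40\le2\delta.$$
Together with (3.5), this proves (3.4). □

### 3.3 Correct replies force an acceptance

A correct reply may have error of order $1/J$, while a stage reduces the radius by a factor $2^{J-2}$. The usual Fejér argument would require errors of order $2^{-J}$. Procedure 1 tolerates the larger errors because each doubling of the radius causes only an additive loss.

**Lemma 3.5.** *Assume (A0) and (A2). Let $C$ be a region and $c\in C$. Suppose that there is a $0$-solution $z^*$ on $C$ with $\|z^*-c\|\le2^{J-2}R$. Then the $m^J$ replies in a complete execution of $\mathrm{Probe}_J(c)$ cannot all be correct.*

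*Proof.* Suppose that they are, and attach to each reply a cut satisfying (3.4). For a call $\mathrm{Probe}_j(x)$ in the recursion, let $(y_k,w_k)$, $k\le m^j$, be its cuts, and put
$$\bar w:=m^{-j}\sum_kw_k,\qquad W:=m^{-j}\sum_k\langle w_k,x-y_k\rangle.$$
All $y_k$ lie in $\mathbb B[x,2^jR]$. The vector returned by the call has norm at most 1 and lies within $2\delta$ of $\bar w$.

Let $z$ be a $0$-solution on a region that is contained in $C$ and contains all $y_k$. By (A2), $\Phi(y_k,z)\le0$, so $\langle w_k,z-y_k\rangle\le0$. Averaging gives
$$W\le\langle\bar w,x-z\rangle.\tag{3.7}$$

We prove by induction on $j$ that
$$W\ge\theta_j2^jR,\qquad\theta_j:=\frac34-\frac j{4J}.\tag{3.8}$$
For $j=0$ this is (3.4). Let $j\ge1$ and $r=2^{j-1}R$. Denote by $\bar w_t$ and $W_t$ the quantities of the subcall at $x_t$. By Lemma 2.3 there is a $0$-solution $z$ on $C\cap\mathbb B[x,2r]$. Put $p:=(x+z)/2\in C\cap\mathbb B[x,r]$. Nonexpansiveness of the projection gives
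$$\|x_{t+1}-p\|^2\le\|x_t-p\|^2-\frac{2r}{\sqrt m}\langle u_t,x_t-p\rangle+\frac{r^2}m.$$
Summing over $t$ yields $m^{-1}\sum_t\langle u_t,x_t-p\rangle\le r/\sqrt m$. Since $\|x_t-p\|\le2r$, it follows that
$$\frac1m\sum_t\langle\bar w_t,x_t-p\rangle\le r\Big(\frac1{\sqrt m}+4\delta\Big)=\frac r{4J}.$$
Using the induction hypothesis and then (3.7), we obtain
$$\begin{aligned}W=\frac1m\sum_t\big(W_t+\langle\bar w_t,x-x_t\rangle\big)&\ge\theta_{j-1}r+\frac12\langle\bar w,x-z\rangle-\frac r{4J}\\&\ge\theta_jr+\frac W2.\end{aligned}$$
This proves (3.8).

For the top call, (3.8) gives $W\ge2^{J-1}R$. On the other hand, (3.7) with $z=z^*$ gives $W\le(1+2\delta)2^{J-2}R<2^{J-1}R$. This is a contradiction. □

## 4 Sample Complexity Analysis

**Theorem 4.1** (dimension-free sample complexity). *Assume (A0)–(A3). Let $0<\epsilon\le\min\{\sigma,LD\}$ and $\beta\in(0,1)$. With probability at least $1-\beta$, the output of Algorithm 1 satisfies $H(\hat x)\le\epsilon$. The number of scenarios drawn is at most*
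$$\ell^{\,c\ell}\;\frac{\sigma^2}{\epsilon^2}\;\ln\frac{2\sigma}{\beta\epsilon},\qquad\ell=\big\lceil\sqrt{\log_2(16LD/\epsilon)}\,\big\rceil,\tag{4.1}$$
*where $c$ is an absolute constant. Here $\ell^{c\ell}=\kappa^{o(1)}$ as $\kappa\to\infty$.*

*Proof.* Consider one repetition of Step 1, and single out the following run. If the current query has no witness, reply *accept*. Otherwise, give the first correct reply in its list. If the list has no correct reply, say that the run breaks down.

The $k$-th query of this run is determined by the first $k-1$ batches, so it is independent of the $k$-th batch. By Lemma 3.4 and a union bound, the run breaks down with probability at most $1/2$. Suppose that it does not.

At the start of stage $i$, there is a $0$-solution on $C_{i-1}$ within distance $R_{i-1}=2^{J-2}R_i$ of $c_{i-1}$. This follows from (A1) for $i=1$, and from Lemma 2.3 for $i>1$. All vector replies are correct, so by Lemma 3.5 the stage ends with an acceptance. Hence $c_\ell$ is a candidate.

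An accepted query has no witness. Since $Ae_i=e_{i-1}$, every $e_i$-solution on $C_i$ is therefore an $e_{i-1}$-solution on $C_{i-1}$. Take a $0$-solution $y$ on $C_\ell$. Going back through the stages, we see that $y$ is an $e_0$-solution on $C_0$. By the sum rule,
$$\operatorname{dist}(0,F(y)+\partial g(y))\le\epsilon/8.$$
Also, $\|y-c_\ell\|\le2^{-\ell^2}D\le\epsilon/(16L)$. Lemma 2.1 now gives
$$H(c_\ell)\le\frac\epsilon8+\frac{3\epsilon}{16}\le\frac\epsilon2.$$
The repetitions are independent, so a candidate with residual at most $\epsilon/2$ exists with probability at least $1-2^{-T}\ge1-\beta/2$.

Condition on the candidates. For a fixed candidate $x$ and one validation batch, (2.1), Chebyshev's inequality and (A3) give
$$\mathbb P\big(|\widehat H(x)-H(x)|>\epsilon/4\big)\le1/4.$$
By Hoeffding's inequality, the median has error above $\epsilon/4$ with probability at most $\exp(-b/8)$. By Proposition 3.2 and the choice of $b$, all medians have error at most $\epsilon/4$ with probability at least $1-\beta/2$. On the intersection of the two events, $H(\hat x)\le\epsilon/2+2(\epsilon/4)=\epsilon$.

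The algorithm draws $TKN_0+bN_1$ scenarios. We have
$$TKN_0=O\Big(K^2A^{2\ell}\,\frac{\sigma^2}{\epsilon^2}\ln\frac2\beta\Big),\qquad b=O\Big(K\ln\frac{2\sigma}\epsilon+K\ell\ln A+\ln\frac2\beta\Big).$$
Since $\ell\ge2$, both $K$ and $A^\ell$ are $\ell^{O(\ell)}$. This proves (4.1). □

The exponent 2 cannot be lowered, by a standard two-point argument.

**Theorem 4.2** (lower bound). *Let $2\epsilon\le\min\{\sigma,LD\}$. Suppose that an estimator knows $F$ and $g_0$ and observes $N$ entire functions $G(\cdot,\xi_j)$. If it achieves $H(\hat x)\le\epsilon$ with probability at least $2/3$ on every instance satisfying (A0)–(A2), then $N\ge\sigma^2/(12\epsilon^2)$.*

*Proof.* Take $n=1$, $x^0=0$, $g_0=0$ and $F(x)=Lx$. Let $\xi$ be Bernoulli with mean $\pi=4\epsilon^2/\sigma^2$, and put $G_\pm(x,\xi)=\pm2\epsilon\xi x/\pi$. Both instances satisfy the assumptions. Their residuals are $|Lx\pm2\epsilon|$, which cannot both be at most $\epsilon$.

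With probability at least $1-\pi N$, all observed functions vanish. Hence one of the two failure probabilities is at least $(1-\pi N)/2$. This forces $\pi N\ge1/3$. □

The tolerance in (A3) also allows some randomness in $F$.

**Corollary 4.3.** *Assume (A0)–(A2), with $\epsilon$ and $\beta$ as in Theorem 4.1. Let $F(x)=\mathbb E[\Theta(\xi)]\chi(x)$, where $\chi$ is a known vector function with $\|\chi\|\le1$ on $\mathbb B[x^0,4D]$. Suppose that the matrix $\Theta(\xi)$ is observed and that $\mathbb E\|\Theta-\mathbb E\Theta\|_F^2\le\sigma^2$. Then residual $\epsilon$ is attainable with probability $1-2\beta$ within the bound (4.1), with a larger constant $c$.*

*Proof.* Form $\lceil8\ln(1/\beta)\rceil$ independent means of $\lceil36\sigma^2/e_\ell^2\rceil$ matrices each. With probability at least $1-\beta$, more than half of them lie within $e_\ell/3$ of $\mathbb E\Theta$. In that case some mean $\widetilde\Theta$ lies within $2e_\ell/3$ of more than half of the means, and any such mean lies within $e_\ell$ of $\mathbb E\Theta$. Then $\widetilde F=\widetilde\Theta\chi$ satisfies (A3). Apply Theorem 4.1 with new scenarios. □

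Random affine mappings, such as that of the Nash–Cournot model in [16], correspond to $\chi(x)=2^{-1/2}\big(1,(x-x^0)/(4D)\big)$.

## 5 Comparison with Stochastic Approximation

### 5.1 Upper and lower bounds

The natural analogue for (1.2) of the method in [16] is Tseng's iteration [25] with a new batch of size $N$ at each step:
$$y^k=\operatorname{prox}_{\alpha\hat g}(x^k-\alpha F(x^k)),\qquad x^{k+1}=y^k+\alpha(F(x^k)-F(y^k)),\qquad\alpha=\frac1{2L}.\tag{5.1}$$
Its analysis combines the usual Fejér estimate with the stability argument of [8, 26].

**Proposition 5.1.** *Under (A0)–(A2), the iterates (5.1) satisfy, for every $I\ge1$,*
$$\frac1I\sum_{k<I}\mathbb E[H(x^k)^2]\le13\Big(\frac{L^2D^2}I+\frac{\sigma^2}N\Big).$$
*Thus, for $\epsilon\le\min\{\sigma,LD\}$, a uniformly chosen iterate has mean squared residual at most $\epsilon^2$ after $O(\sigma^2\kappa^2/\epsilon^2)$ scenarios.*

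*Proof.* Put $s^k:=(x^k-y^k)/\alpha-F(x^k)\in\partial\hat g(y^k)$. Then $x^{k+1}=x^k-\alpha(F(y^k)+s^k)$ and $\|x^{k+1}-y^k\|\le\|x^k-y^k\|/2$. Hence
$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\tfrac34\|x^k-y^k\|^2-2\alpha\langle F(y^k)+s^k,y^k-x^*\rangle.$$
By convexity and (A2), the last inner product is at least $\Delta(x^*)-\Delta(y^k)$, and $\mathbb E[\Delta(x^*)]=0$.

Replacing $\xi_j$ by an independent copy $\xi_j'$ moves $y^k$ to a point $y^{k,j}$ at distance at most $\alpha(M(\xi_j)+M(\xi_j'))/N$. Therefore
$$\mathbb E[\Delta(y^k)]=\frac1N\sum_j\mathbb E\big[G(y^{k,j},\xi_j)-G(y^k,\xi_j)\big]\le\frac{2\alpha\sigma^2}N.$$
Summation gives $\frac34\sum_{k<I}\mathbb E\|x^k-y^k\|^2\le D^2+4I\alpha^2\sigma^2/N$. Finally, $\alpha\le1/L$ and (2.1) give $\mathbb E[H(x^k)^2]\le2\alpha^{-2}\mathbb E\|x^k-y^k\|^2+2\sigma^2/N$. □

For the lower bound, take $g_0=0$ and $x^0=0$. A *$(Q,q,B)$-method* is a possibly randomized algorithm with access to $N$ scenarios and the following restrictions.

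- It makes at most $Q$ calls and returns a point of norm at most $B$.
- A call names a point $x$ with $\|x\|\le B$, a number $\lambda>0$ and a possibly empty set of scenarios. The answer consists of $F(x)$, the value and least-norm subgradient at $x$ of each named $G(\cdot,\xi_j)$, and $\operatorname{prox}_{\lambda\widehat G}(x)$ for their average.
- No scenario is named in more than $q$ calls.

Iteration (5.1), stopped if it leaves the ball, has $q=1$. A line search on the current batch makes $q$ proportional to the number of trial steps.

**Theorem 5.2** (lower bound for SA). *There is an absolute constant $c'>0$ with the following property. Let $\sigma\ge8\epsilon$ and $\kappa\ge10^5$. Fix $Q,q,B$, and let $n$ be sufficiently large in terms of these data. For every $(Q,q,B)$-method on $\mathbb R^n$ with*
$$N\le\frac{c'\sigma^2L^2D^2}{q\,\epsilon^4\ln^2\kappa},$$
*there is an instance satisfying (A0)–(A2) on which $\mathbb P(H(\hat x)>\epsilon)\ge1/2$.*

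The proof uses hidden chains, random rotations and rare informative samples, as in [4, 9, 27]. The main work is to make the chain $g$-pseudomonotone.

### 5.2 The hard instances

Fix $d\ge2$ and put $\gamma:=\ln(2d+2)$. Define
$$\eta(t):=\begin{cases}t,&t\le1,\\t-(t-1)^2/2,&1\le t\le2,\\3/2,&t\ge2,\end{cases}\qquad\psi(t):=\exp(-\gamma\eta(t)).$$
Since $\eta$ is concave, $\psi$ is convex. For $p=(p_0,\dots,p_d)$ and $t\ge0$, let
$$\Psi_t(p):=\sum_{j<d}\min\{1,(t-j)_+\}\,\psi(p_j)+(t-d)_+\exp(-\gamma p_d).$$
This function is convex in $p$, and it increases continuously and strictly from $0$ to $\infty$ in $t$. Hence the equation $\Psi_t(p)=1$ has a unique solution $t=\tau(p)$, which is continuous in $p$.

Let $\mu_j$ be the $j$-th summand of $\Psi_{\tau(p)}(p)$. With $S_j:=\sum_{i\le j}\psi(p_i)$ and $S_{-1}:=0$, we have
$$\mu_j=\min\{1,S_j\}-\min\{1,S_{j-1}\}\quad(j<d),\qquad\mu_d=1-\min\{1,S_{d-1}\}.$$
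Put $w_j:=\mu_j\eta'(p_j)$ for $j<d$, and $w_d:=\mu_d$. Then $w\ge0$, and $\nabla\Psi_t(p)=-\gamma w$ at $t=\tau(p)$.

If $j<d$ and $p_j>1$, then $\mu_j\le\exp(-\gamma)$. In every other case $w_j=\mu_j$. Hence $\sum_jw_j\ge1/2$, and so $\|w\|\ge\exp(-\gamma)$. Set $\nu(p):=w/\|w\|$. Convexity of $\Psi_t$ gives
$$\tau(p')\ge\tau(p)\ \Longrightarrow\ \langle\nu(p),p'-p\rangle\ge0,\tag{5.2}$$
and the second inequality is strict if the first is. For $k<d$, the definitions also give
$$p_k\le0\ \Longrightarrow\ \nu_j(p)=0\ \ \forall j>k,\qquad\quad p_k\ge2\ \Longrightarrow\ \nu_k(p)=0.\tag{5.3}$$

**Lemma 5.3.** *For $c\in\mathbb R^{d+1}$ and $\rho\ge1$, the equation $p=c+\rho\nu(p)$ has a unique solution. The unit vector $U(c,\rho):=\nu(p)$ satisfies*
$$\|U(c,\rho)-U(c',\rho')\|\le8\gamma\,(\|c-c'\|+|\rho-\rho'|).$$

*Proof.* We first show that $\nu$ is $3\gamma$-Lipschitz. The mapping $w$ is locally Lipschitz. Near almost every $p$, there is an index $k$ such that $\mu_j=\psi(p_j)$ for $j<k$, $\mu_k=1-S_{k-1}$, and $\mu_j=0$ for $j>k$. Differentiating in a unit direction $\dot p$ gives
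$$\dot\mu_j=-\gamma w_j\dot p_j\quad(j<k),\qquad\dot\mu_k=\gamma\sum_{j<k}w_j\dot p_j.$$
Thus $\|\dot\mu\|\le\sqrt2\gamma\|w\|$. Since $|\mu_j\eta''(p_j)|\le\exp(-\gamma)\le\|w\|$ for $j<d$, we get $\|\dot w\|\le3\gamma\|w\|$. Hence $\|\dot\nu\|\le3\gamma$.

A solution of the equation exists by Brouwer's theorem. Let $p$ and $p'$ be solutions for $(c,\rho)$ and $(c',\rho')$, labelled so that $\tau(p')\ge\tau(p)$. Put $u=\nu(p)$, $u'=\nu(p')$ and $s=\|c-c'\|+|\rho-\rho'|$. Then
$$\langle u,p'-p\rangle=\langle u,c'-c\rangle+\rho'\langle u,u'\rangle-\rho\le s.$$
The strict form of (5.2) gives $\tau(p'-su)\le\tau(p)$. By continuity, $\tau(p'')=\tau(p)$ for some $p''=p'-\lambda u$ with $0\le\lambda\le s$.

Put $u''=\nu(p'')$, so that $\|u''-u'\|\le3\gamma s$. Applying (5.2) in both directions gives $\langle u''-u,p''-p\rangle\le0$. Moreover,
$$p''-p-\rho(u''-u)=c'-c+(\rho'-\rho)u'+\rho(u'-u'')-\lambda u,$$
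and the right side has norm at most $(2+3\gamma\rho)s$. Taking the inner product with $u''-u$ yields $\|u''-u\|\le(2/\rho+3\gamma)s$. Hence $\|u'-u\|\le8\gamma s$. The case $s=0$ gives uniqueness. □

Let $x=(a_1,\dots,a_d,b_1,\dots,b_{d-1})$, with the convention $b_d:=0$. Define
$$g(x):=\Big(\sum_{k=1}^d(a_k-b_k-2)_+^2\Big)^{1/2},\qquad\rho_x:=\max\{1,5-g(x)\},$$
$$c_x:=(-1,a_1-12,\dots,a_d-12),\qquad U^x:=U(c_x,\rho_x),\qquad p^x:=c_x+\rho_xU^x,$$
$$F(x):=(-U^x_1,\dots,-U^x_d,0,\dots,0).$$

**Lemma 5.4.** *The following statements hold.*

(i) *The function $g$ is convex and $\sqrt2$-Lipschitz. The mapping $F$ is $20\gamma$-Lipschitz and $g$-pseudomonotone.*

(ii) *Problem (1.1) has a solution of norm at most $19\sqrt d$.*

(iii) *If $a_d\le1$, then $H(x)\ge1/4$, where $L=20\gamma$.*

(iv) *Let $k<d$. Suppose that $|a_j|\le1/2$ for $j>k$ and $|b_j|\le1/2$ for $j\ge k$. Then $F(x)$ is supported on $a_1,\dots,a_k$. All subgradients of $g$ at $x$, and all vectors $\operatorname{prox}_{\lambda g}(x)-x$, are supported on $a_1,\dots,a_k,b_1,\dots,b_k$.*

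*Proof.* If $g(x)\ge4$, then $\rho_x=1$ and $p^x_0\le0$. By (5.3),
$$g(x)\ge4\ \Longrightarrow\ F(x)=0.\tag{5.4}$$

(i) The claims about $g$ are immediate. Lemma 5.3 gives the Lipschitz constant $8\gamma(1+\sqrt2)\le20\gamma$ for $F$.

Suppose that $\Phi(x,y)\ge0$. If $\max\{g(x),g(y)\}>4$, then (5.4) forces $g(y)\ge g(x)$. In that case $F(y)=0$, and so $\Phi(y,x)\le0$. Otherwise $g(y)-g(x)=\rho_x-\rho_y$, and
$$\Phi(x,y)=-\langle U^x,c_y-c_x\rangle+\rho_x-\rho_y\le-\langle U^x,p^y-p^x\rangle.$$
The strict form of (5.2) gives $\tau(p^y)\le\tau(p^x)$. Hence $\Phi(y,x)\le-\langle U^y,p^x-p^y\rangle\le0$.

(ii) Take $a_k=14$ and $b_k=12$ for $k<d$, and take $a_d=2$. Then $g(x)=0$ and $p^x_k\ge2$ for $1\le k<d$. By (5.3), $-F(x)$ is the $a_d$ coordinate vector multiplied by a number in $[0,1]$. This vector belongs to $\partial g(x)$, so $x$ is a solution. Also, $\|x\|^2\le340d$.

(iii) Let $y$ be a point with $a_d<2$. Every subgradient of $g$ at $y$ has the form $(v,0,-v)$ with $v\in\mathbb R^{d-1}$. If $g(y)>0$, then $\|v\|=1$, so every element of $F(y)+\partial g(y)$ has norm at least 1.

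If $g(y)=0$, then $p_0^y=-1+5U_0^y$. By (5.3), $U_0^y\le3/5$, and so $\|F(y)\|\ge4/5$. It follows that
$$\|F(y)+(v,0,-v)\|\ge\|F(y)\|/\sqrt2\ge1/2.$$
Now suppose that $H(x)<1/4$ and $a_d\le1$. Lemma 2.1 gives a point $y$ with $\|y-x\|<1$ and $\operatorname{dist}(0,F(y)+\partial g(y))<1/2$, which is impossible.

(iv) If $F(x)\ne0$, then $g(x)<4$ by (5.4). Hence $a_k<6+b_k<7$, and so $p_k^x<0$. The claim about $F$ follows from (5.3).

The terms of $g$ with $j>k$ vanish near $x$, which proves the claim about subgradients. Resetting the coordinates $a_j,b_j$ with $j>k$ of any point to those of $x$ does not increase $g$. It also brings the point closer to $x$, unless they already agree. This proves the claim about proximal points. □

*Proof of Theorem 5.2.* Put
$$d:=\Big\lfloor\Big(\frac\kappa{4000\ln\kappa}\Big)^2\Big\rfloor\ge4,\qquad h:=\frac{100\gamma\epsilon}L,\qquad\pi:=\frac{50\epsilon^2}{\sigma^2}\le1.$$
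Let $O$ be a uniformly random $n\times(2d-1)$ matrix with orthonormal columns, and let $\xi$ be Bernoulli with mean $\pi$. Define
$$F_O(x):=5\epsilon\,OF(O^\top x/h),\qquad G_O(x,\xi):=\frac\xi\pi\,5\epsilon h\,g(O^\top x/h).$$
Since $\gamma\le2\ln\kappa$, we have $19h\sqrt d\le D$. By Lemma 5.4, these instances satisfy (A0)–(A2). Their residual is at least $5\epsilon/4$ wherever the $a_d$ coordinate of $O^\top x/h$ is at most 1.

Call a call *informative* if it names a scenario with $\xi_j=1$. There are at most $q\sum_j\xi_j$ such calls. Choose $c'$ so that $N\le(d-1)/(4q\pi)$. By Markov's inequality, $q\sum_j\xi_j\le d-2$ with probability at least $3/4$. Fix scenarios with this property, fix the internal randomness of the method, and treat its output as one last query.

We reveal the columns of $O$ in stages. Initially, only the column of $a_1$ is revealed. At the $k$-th informative call, after its query point has been chosen, we reveal the columns of $b_k$ and $a_{k+1}$. The column of $a_d$ is never revealed.

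Let $Y$ be the span of the query points so far and the revealed columns. We also give the method the projections of all columns onto $Y$. Put
$$Z:=\sum_{o\text{ unrevealed}}\|\Pi_Yo\|^2,\qquad Z_0:=\min\Big\{\frac12,\frac{h^2}{4B^2}\Big\},$$
and stop the process if $Z>Z_0$.

Until then, the unrevealed coordinates of $O^\top x/h$ are at most $1/2$ in absolute value at every query $x$. By Lemma 5.4(iv), every answer is determined by the information given to the method. This information is unchanged by orthogonal maps that fix $Y$ pointwise. Hence the conditional law of $O$ is invariant under such maps.

A new query adds to $Y$ at most one direction, which is determined by the past. By the invariance, it increases $Z$ by at most $2d/(n-Q-2d)$ in conditional expectation.

Revealing a column $o$ does not increase $Z$. To see this, put $z:=\|\Pi_Yo\|^2$. For any other unrevealed column $o'$, orthogonality shows that $\|\Pi_Yo'\|^2$ increases by $\langle\Pi_Yo',\Pi_Yo\rangle^2/(1-z)$. The new value of $Z$ is therefore at most $(Z-z)/(1-z)\le Z$.

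By Markov's inequality, the process stops with probability at most
$$\frac{2d(Q+1)}{(n-Q-2d)Z_0},$$
which is at most $1/4$ for large $n$. If it does not stop, the output has residual greater than $\epsilon$. The failure probability, averaged over $O$, is thus at least $1/2$. Some fixed $O$ attains this bound. □

## 6 Conclusion

For a known Lipschitz $g$-pseudomonotone mapping and a random convex term satisfying (A0), the dimension-free sample complexity of the natural residual is $\epsilon^{-2-o(1)}$. Monotonicity is therefore not needed to reach the exponent of stochastic convex programming. The stochastic approximation methods of Section 5 have exponent 4 on the same class.

The algorithm that attains exponent 2 is not practical, because its constants are large and its grids are exponential in $n$. We do not know whether this exponent is attainable with a dimension-free number of evaluations and unrestricted reuse of scenarios. It also remains open whether the factor $\ell^{c\ell}$ can be made polylogarithmic, and whether general Lipschitz noise in $F$ can be allowed together with a random convex term.
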